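# When Can a Bandit Similarity Test Beat the Normal Test? The Power Envelope over All Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit inference learning tests similarity on streaming data by adding batch estimates with adaptively chosen signs and rejecting when the sum is far from zero. We study the largest power that any choice of signs can give at a specified local alternative, as the number of batches tends to infinity. The model is a location family with a known noise density of standardized Fisher information $J<\infty$.

Fix the alternative and let the weighted margin $d$ grow. The power of the usual sign rule then falls to the significance level. For Gaussian noise, the best strategy misses the Neyman–Pearson power by $\exp\{-(\gamma+o(1))d^2\}$, where $\gamma=(8-4\sqrt3)/3$. For each non-Gaussian density, it misses by an amount of exact order $d^{-2}$.

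The same constant decides when the classical normal test can be beaten. For bounded $J$, fixed $\delta>0$ and large $d$, some strategy beats it if $J-1\ge e^{-(\gamma-\delta)d^2}$, and none does if $J-1\le e^{-(\gamma+\delta)d^2}$. For every margin, we also find exactly the alternatives at which it can be beaten under some noise density.

## 1 Introduction

A similarity test asks whether a parameter has come within a given margin of a goal. When data arrive in batches, the test should be computable from a few running sums. Bandit inference learning (Anonymous, n.d.; BIL below) does this with a two-armed bandit whose arms pay a batch estimate and its negative. The arm is chosen from the sign of the running statistic, and a large absolute final value leads to rejection. BIL poses the problem of finding the most powerful strategy, proposes this *sign rule* as the answer, and reports higher power than the normal test.

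The underlying limit theory is due to Chen & Epstein (2022) and Chen et al. (2022). Theorem 3.3 of the latter shows that the sign rule is extremal for symmetric monotone functions of the final statistic. This parallels the bang-bang results of Beneš (1974) and Ikeda & Watanabe (1977). The method was developed for two samples by Chen et al. (2023), and for A/B testing by Wang et al. (2025) and Zhang et al. (2025). In the A/B problem the margin is zero. Every strategy then has the same limit at the null boundary, so extremality makes the sign rule the most powerful two-tailed bandit test.

A positive margin changes the problem, because the null distribution now depends on the strategy. At alternatives close to the null, the rule that minimizes the size also minimizes the power. Size and power must therefore be optimized jointly. For a fixed local alternative and a large margin, the results above place the best power only somewhere between the level and the Neyman–Pearson bound. We know of no sharper result.

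All our statements concern local alternatives in a location model with a known density and finite Fisher information. The contributions are as follows:

- For every margin, we identify the alternatives at which a bandit test can beat the normal test under some noise density. The sign rule never beats it (Theorem 3.1).
- For Gaussian noise and large margins, we find the exact exponential rate at which the best strategy approaches the Neyman–Pearson power. The rate changes form when the alternative reaches half the margin (Theorem 3.2).
- For non-Gaussian noise, a fixed alternative and large margins, we prove matching bounds of order $d^{-2}$, including their dependence on the distance from normality (Theorem 3.3).
- For a fixed alternative, we find the margin needed to beat the normal test under nearly Gaussian noise, with its sharp leading constant (Theorem 3.4).

Two ideas come from coupling theory. Our comparison lemma is a version, for reflected processes with side information, of the optimality of synchronous coupling (Bion-Nadal & Talay, 2019; Backhoff-Veraguas et al., 2022). Our strategy alternates reflection and synchronous coupling, a combination found in Lindvall & Rogers (1986) and Kendall (2015).

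## 2 Methodology

### 2.1 Online Similarity Test and Its Power Envelope

Given a goal $c$ and a margin $d_0>0$, BIL tests

$$\mathbf H_0:c-\theta\ge d_0\qquad\text{against}\qquad\mathbf H_1:0<c-\theta<d_0 .$$

Batch $b$ yields $X_b=c-\widehat\theta_b$, for $b=1,\dots,B$. These variables are i.i.d. with mean $c-\theta$ and known variance $\sigma^2$. Write $c-\theta=d_0-h\sigma/\sqrt B$, so that the null is $h\le0$.

We assume that $x_b=(d_0-X_b)/\sigma$ has density $f(\cdot-h/\sqrt B)$. The density $f$ is known and absolutely continuous, with mean 0, variance 1 and

$$J=\int (f')^2/f<\infty .$$

The score $\dot\ell=-f'/f$ satisfies $\int x\dot\ell f=1$, so $J-1=\int(\dot\ell-x)^2f$. This vanishes only for the Gaussian density. Put $\varepsilon=\sqrt{J-1}$.

A *strategy* chooses $s_b=1$ (arm L) or $s_b=-1$ (arm R) using $X_1,\dots,X_{b-1}$ and independent randomization. Its statistic is

$$\widehat T_b=-\sum_{l\le b}s_ly_l,\qquad y_l=-\frac{wX_l}{B}-\frac{X_l-d_0}{\sigma\sqrt B}.\tag{1}$$

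With $w=1$, this is the statistic of BIL with known variance. We allow any fixed weight $w>0$, similar to the weight of Zhang et al. (2025). The limits depend on $w$ and $d_0$ only through

$$d=wd_0,$$

which we call the margin from now on. A large $d$ can arise from a large weight or from a change in the unit of measurement.

A *bandit test* consists, for each $B$, of a strategy and a constant $z_B\ge0$. It rejects when $|\widehat T_B|>z_B$. Let $\pi_B(h)$ be its rejection probability. Fix $\alpha\in(0,1/2)$ and put $u=\Phi^{-1}(1-\alpha)$. The test has *level* $\alpha$ if $\limsup_B\pi_B(h)\le\alpha$ for every $h\le0$. For $h>0$, define

$$\beta(h,d)=\sup_{\text{level }\alpha\text{ bandit tests}}\ \limsup_{B\to\infty}\pi_B(h),\qquad \Delta(h,d)=\Phi(\sqrt Jh-u)-\beta(h,d).$$

Thus $\beta$ is the power envelope, and $\Delta$ is its distance from the Neyman–Pearson bound for arbitrary tests. The *normal test* rejects when $B^{-1/2}\sum x_b>u$ and has limiting power $\Phi(h-u)$. The power guarantees for our constructions also hold with $\liminf$ in place of $\limsup$.

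### 2.2 The Tracking Strategy

The sign rule takes $s_b=1$ exactly when $\widehat T_{b-1}\le0$. The *reversed rule* takes the other arm. The tracking strategy switches between them using the sums

$$\widehat Y_b=\sum_{l\le b}y_l,\qquad \widehat Z_b=\frac1{\varepsilon\sqrt B}\sum_{l\le b}\{\dot\ell(x_l)-x_l\}.$$

If $\varepsilon=0$, let $\widehat Z$ be an independent random walk with $N(0,1/B)$ steps.

**Algorithm 1** Tracking strategy

Input: times $0=t_0<\dots<t_K=1$ and constants $a_1,\dots,a_K$.
Output: $\widehat T_B$.

```
Set T = Y = Z = 0
for i = 1, ..., K do
    Set the target m_i = a_i + εZ
    for b = floor(B t_{i-1}) + 1, ..., floor(B t_i) do
        if T ≤ 0 then s = 1 else s = −1
        if |T| − Y < m_i then s = −s
        Observe batch b and update T, Y, Z with arm s
    end for
end for
return T
```

Near the null, the reversed rule drives $|\widehat T|-\widehat Y$ up to the target. The sign rule then keeps this difference fixed as long as $\widehat T$ does not change sign. In this way $|\widehat T_B|$ imitates a translate of the efficient score statistic $\widehat Y_B+\varepsilon\widehat Z_B$.

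### 2.3 Some Examples

**Example 2.1 (Fixed noise).** The Gaussian mean model in Example 4.1 of BIL has $J=1$. Single observations with Laplace errors have $J=2$.

**Example 2.2 (Batch means).** Let each $X_b$ be a mean of $n$ i.i.d. observations with finite Fisher information, finite fourth moment and skewness $\kappa_3\neq0$. Bobkov et al. (2014) show that $J-1=\kappa_3^2/(2n)+o(1/n)$. Batch estimates therefore lead naturally to the regime $J\downarrow1$.

## 3 Theoretical Results

### 3.1 Arbitrary Margins

Put

$$G_\kappa(z)=\Phi(\kappa-z)+e^{2\kappa z}\Phi(-\kappa-z).$$

This is the probability that Brownian motion with drift $\kappa$ exceeds $z$ by time 1. The critical value in equation (9) of BIL is the solution $z_0$ of $G_{-d}(z_0)=\alpha$.

**THEOREM 3.1** *Let $d,h>0$.*

1. *For every $f$, the sign rule with critical value $z_0$ has level $\alpha$ and limiting power $G_{h-d}(z_0)<\Phi(h-u)$. For fixed $h$, this power tends to $\alpha$ as $d\to\infty$.*
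2. *For every $f$, $\beta(h,d)\le G_{|h-d|}(z_0)$, with equality if $h\ge d$. If $h<d$, then $\beta(h,d)\to G_{d-h}(z_0)$ along any sequence of densities with $J\to\infty$.*
3. *The equation $G_{d-h}(z_0)=\Phi(h-u)$ has a unique root $h^*(d)$ in $(0,d)$. There is a density with $\beta(h,d)>\Phi(h-u)$ if and only if $h<h^*(d)$. As $d\to\infty$, $h^*(d)=(d+u)/2+o(1)$.*

The power formula in part 1 is the local form of Corollary 3.1 of BIL. The strict inequality shows that the gain reported there does not occur at local alternatives. The upper bound in part 2 is essentially the known bang-bang bound. The next theorems concern the range that this bound leaves open.

### 3.2 Gaussian Noise

**THEOREM 3.2** *Let $f$ be Gaussian. Let $d\to\infty$ with $h/d\to\eta\in[0,\infty)$ and $\liminf h>0$. Then*

$$-\frac{\log\Delta(h,d)}{d^2}\longrightarrow\Gamma(\eta)=\begin{cases}\dfrac1{18}\left(6-4\eta-\sqrt{12-12\eta+\eta^2}\right)^2,&\eta\le\frac12,\\[2mm] \dfrac12(1-\eta)^2,&\eta\ge\frac12 .\end{cases}$$

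*In particular, for fixed $h$ the exponent is $\gamma=\Gamma(0)=(8-4\sqrt3)/3\approx0.357$.*

The type II error of the normal test has exponent $\eta^2/2$. For $\eta<1/2$ we have $\Gamma(\eta)>\eta^2/2$, so the best bandit test matches that error up to a factor $1+o(1)$. For $\eta>1/2$, every bandit test has an exponentially larger error.

### 3.3 Non-Gaussian Noise

**THEOREM 3.3** *Fix $h>0$ and $J_1>1$. There are positive constants $c_0,d_1,C_1,C_2$, depending only on $\alpha,h,J_1$, with the following property. If $d\ge d_1$ and $1+e^{-c_0d^2}\le J\le J_1$, then*

$$C_1\,\frac{\varepsilon^2\log(2+1/\varepsilon)}{d^2}\ \le\ \Delta(h,d)\ \le\ C_2\,\frac{\varepsilon^2\log(2+1/\varepsilon)}{d^2}.$$

*The upper bound is attained by Algorithm 1.*

The proof explains this rate. Over a final fraction of the stream, of order $\log(2+1/\varepsilon)/d^2$, switching arms adds too much noise for the nonlinear part of the score to be used efficiently. Before that, the strategy has time to correct its errors.

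**THEOREM 3.4** *Fix $h>0$, $J_1>1$ and $\delta\in(0,\gamma)$. For all sufficiently large $d$ and all densities with $J\le J_1$,*

$$J-1\ge e^{-(\gamma-\delta)d^2}\ \Longrightarrow\ \beta(h,d)>\Phi(h-u),$$

$$J-1\le e^{-(\gamma+\delta)d^2}\ \Longrightarrow\ \beta(h,d)<\Phi(h-u).$$

In Example 2.2, take $d^2=C\log n$ and let $n$ be large. At a fixed $h$, the normal test can be beaten if $C>1/\gamma=3(2+\sqrt3)/4$, and it cannot be beaten if $C<1/\gamma$.

## 4 Numerical Evaluation

Table 1 evaluates the closed formulas for Gaussian noise, without simulation. The tracking test is the one in Step 1 of the proof of Theorem 3.2, with critical value $z=1/2$. By (12), its power is within $2\times10^{-4}$ of the normal test in each column.

Table 1: Limiting power for $\alpha=0.05$ and $d=10$.

| | $h=1$ | $h=2$ | $h=3$ | $h=4$ |
|---|---|---|---|---|
| Sign rule | 0.07 | 0.09 | 0.12 | 0.17 |
| Tracking strategy | 0.26 | 0.64 | 0.91 | 0.99 |
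| Normal test | 0.26 | 0.64 | 0.91 | 0.99 |

## 5 Discussion

The statistic of BIL can outperform the normal test while keeping its two-tailed rejection rule. In our model this requires a different strategy, non-Gaussian noise and an alternative below $h^*(d)$. For nearly Gaussian noise, Theorem 3.4 gives the required margin.

The envelope is pointwise in $h$. Our tracking tests are designed for $h<d$ and are not claimed to work well for $h\ge d$. The density and variance are known, and $B$ tends to infinity before $d$ does. We have not determined the best constants in Theorem 3.3, or the exact envelope for finite $d$ and $J$ when $h<d$.

## References

Anonymous. BIL: Bandit inference learning for online representational similarity test. Manuscript under double-blind review, n.d.

J. Backhoff-Veraguas, S. Källblad, and B. A. Robinson. Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243, 2022.

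V. E. Beneš. Girsanov functionals and optimal bang-bang laws for final value stochastic control. *Stochastic Processes and their Applications*, 2, 1974.

P. Billingsley. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.

J. Bion-Nadal and D. Talay. On a Wasserstein-type distance between solutions to stochastic differential equations. *Annals of Applied Probability*, 29, 2019.

S. G. Bobkov, G. P. Chistyakov, and F. Götze. Fisher information and the central limit theorem. *Probability Theory and Related Fields*, 159, 2014.

Z. Chen and L. G. Epstein. A central limit theorem for sets of probability measures. *Stochastic Processes and their Applications*, 2022.

Z. Chen, S. Feng, and G. Zhang. Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442, 2022.

Z. Chen, X. Yan, and G. Zhang. Strategic two-sample test via the two-armed bandit process. *Journal of the Royal Statistical Society, Series B*, 85, 2023.

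N. Ikeda and S. Watanabe. A comparison theorem for solutions of stochastic differential equations and its applications. *Osaka Journal of Mathematics*, 14, 1977.

W. S. Kendall. Coupling, local times, immersions. *Bernoulli*, 21, 2015.

T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14, 1986.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

J. Wang, Q. Wen, Y. Zhang, X. Yan, and C. Shi. A two-armed bandit framework for A/B testing. arXiv:2507.18118, 2025.

Y. Zhang, S. Zhao, B. Wan, J. Wang, and X. Yan. Strategic A/B testing via maximum probability-driven two-armed bandit. arXiv:2506.22536, 2025.

## A Appendix

Below, $\phi_t$ is the $N(0,t)$ density, $\phi=\phi_1$, and $c,C$ are positive constants that may change from line to line.

**Lemma A.1 (Limits of bandit tests).** For any bandit test, every subsequence has a further subsequence along which $z_B\to z\in[0,\infty]$ and the following statements hold.

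1. For each $h$, the process $(\widehat T,\widehat Y,\widehat Z)_{\lfloor Bt\rfloor}$ converges in law to a continuous process $(T,Y,Z)_t$ under a measure $P_h$.
2. Under a further measure $Q$, the processes $T,Y,Z$ are standard Brownian motions in a common filtration, with $\langle T,Z\rangle=\langle Y,Z\rangle=0$. Moreover,
$$\frac{\mathrm dP_h}{\mathrm dQ}=\exp\Big\{(h-d)Y_1-\frac{(h-d)^2}2+\varepsilon hZ_1-\frac{\varepsilon^2h^2}2\Big\}.$$
3. For each $h$, $\pi_B(h)\to P_h(|T_1|>z)$.

*Proof.* At $h=0$, consider

$$\widehat M_b=-B^{-1/2}\sum_{l\le b}s_lx_l,\qquad \widehat W_b=B^{-1/2}\sum_{l\le b}x_l,\qquad \widehat A_b=-B^{-1}\sum_{l\le b}s_l .$$

The martingales $\widehat M,\widehat W,\widehat Z$ have conditional step variances $1/B$ and satisfy Lindeberg's condition. Each therefore converges to Brownian motion (Billingsley, 1999, Section 18). The interpolation of $\widehat A$ is 1-Lipschitz. Take a joint subsequential limit $(M,W,Z,A)$ on path space, with law $P_0$ and its natural filtration.

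The processes $\widehat M\widehat W-\widehat A$, $\widehat M\widehat Z$ and $\widehat W\widehat Z$ are martingales. At each fixed time, the squares of $\widehat M,\widehat W,\widehat Z$ converge in law and their means converge to the limiting means. These squares, and hence the products, are uniformly integrable. All the martingale properties therefore pass to the limit, giving $\langle M,W\rangle=A$ and $\langle M,Z\rangle=\langle W,Z\rangle=0$.

Since $y_l=(1+w\sigma/\sqrt B)x_l/\sqrt B-d/B$, we have $Y_t=W_t-dt$ and $T=M-dA$. Define $\mathrm dQ=e^{dW_1-d^2/2}\mathrm dP_0$. Girsanov's theorem makes $T,Y,Z$ Brownian motions under $Q$.

A location family with finite Fisher information is locally asymptotically normal (van der Vaart, 1998, Chapter 7). Its log likelihood ratio is $hB^{-1/2}\sum\dot\ell(x_b)-Jh^2/2+o_P(1)$. Le Cam's third lemma gives the convergence under every $h$, with the stated density. Part 3 follows because $T_1$ has no atoms. ∎

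We work with these limits from now on. Under $P_h$, the processes $Y$ and $Z$ are independent Brownian motions with drifts $h-d$ and $\varepsilon h$. Put

$$N=Y_1+d,\qquad S=N+\varepsilon Z_1,\qquad U=\max_{t\le1}(Y_1-Y_t),\qquad v_0=\sqrt Ju .$$

Let $\psi=\mathbf 1\{|T_1|>z\}$ be the limiting test and $\psi_*=\mathbf 1\{S>v_0\}$ the Neyman–Pearson test. Write $L_h=\mathrm dP_h/\mathrm dP_0=e^{hS-Jh^2/2}$ and $\lambda_v=e^{hv-Jh^2/2}$. For $h>0$, define

$$\mathcal L(v)=E_0\big[(L_h-\lambda_v)(\mathbf 1\{S>v\}-\psi)\big]=E_0\big[|L_h-\lambda_v|;\ \psi\ne\mathbf 1\{S>v\}\big].$$

The test $\mathbf 1\{S>v\}$ maximizes $E_0[(L_h-\lambda_v)\,\cdot\,]$. Consequently

$$E_h(\psi_*-\psi)\ge\mathcal L(v_0)\ \text{ if }E_0\psi\le\alpha,\qquad E_h(\psi_*-\psi)\le\mathcal L(v)\ \text{ for all $v$, if }E_0\psi=\alpha.\tag{2}$$

Time reversal and the reflection principle give $Q(U>z,Y_1\in\mathrm dy)=\phi(2z-y)\,\mathrm dy$ for $y\le z$. Hence

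$$P_h(U>z)=G_{h-d}(z),\qquad P_0(U>z,N\le a)=e^{-2dz}\Phi(a-2z)\quad(a\le d+z).\tag{3}$$

It also gives $1-G_k(z)=\int_{-\infty}^z(1-e^{-2z(z-y)})\phi(y-k)\,\mathrm dy$, so that

$$(1-e^{-2z^2})\Phi(-k)\le1-G_k(z)\le\Phi(z-k).\tag{4}$$

Finally, $G_{-d}(z)\le e^{-2dz}$ shows that $z_0=O(1/d)$. Substituting in $G_{-d}(z_0)=\alpha$ yields

$$2dz_0\to\log(1/\alpha)\qquad(d\to\infty).\tag{5}$$

**Lemma A.2 (Comparison).** Let $T,Y,Z$ be as in Lemma A.1(2), except that $T_0$ may be any constant. Let $0<z<\infty$. If $g(y,\zeta)$ is nondecreasing in $y$ and $g(Y_1,Z_1)$ is $Q$-integrable, then

$$E_Q\big[g(Y_1,Z_1);\ |T_1|>z\big]\le E_Q\big[g(Y_1,Z_1);\ \max(|T_0|+Y_1,U)>z\big].$$

*Proof.* Truncation and mollification preserve monotonicity, and $(Y_1,Z_1)$ has a density. We may therefore assume that $g$ is bounded and smooth with bounded derivatives. Let $g_t$ be its convolution with $\phi_t$ in the second variable. For $t>0$, set

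$$V(t,r,y,\zeta)=\int_{z-r}^\infty g_t(y+x,\zeta)\phi_t(x)\,\mathrm dx+\int_{-\infty}^{z-r}g_t(y+x,\zeta)\phi_t(2z-x)\,\mathrm dx .$$

By the reflection formula, $V(1,|T_0|,0,0)$ is the right side of the claim.

After the substitution $x'=x+r$, the limits of integration are constant, and $g_t$ depends on $(r,y)$ only through $y-r$. Both kernels solve the heat equation in $(t,r)$. Thus

$$\partial_tV=\tfrac12(\partial_r+\partial_y)^2V+\tfrac12\partial_\zeta^2V.$$

Differentiating the original expression gives

$$\partial_rV=g_t(y+z-r,\zeta)\{\phi_t(z-r)-\phi_t(z+r)\}.$$

It follows that $\partial_rV=0$ at $r=0$, and that $\partial_r\partial_yV\ge0$ for $r\ge0$.

Write $\mathrm d\langle|T|,Y\rangle_t=\rho_t\,\mathrm dt$, where $|\rho_t|\le1$. Apply the formulas of Tanaka and Itô to $V(1-t,|T_t|,Y_t,Z_t)$. The local time term vanishes, and there are no cross terms with $Z$. The drift is $(\rho_t-1)\partial_r\partial_yV\le0$, so the process is a bounded supermartingale. As $t\uparrow1$, it converges to $g(Y_1,Z_1)\mathbf 1\{|T_1|>z\}$ outside the null event $|T_1|=z$. Taking expectations proves the claim. ∎

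Let $P$ be any exponential tilt of $Q$ that gives $Y$ a constant drift $\kappa$ and $Z$ any constant drift. Apply the lemma with $T_0=0$ and $g=\pm\,\mathrm dP/\mathrm dQ$, replacing $Y$ by $-Y$ when needed. This recovers the bang-bang bound

$$G_{-|\kappa|}(z)\le P(|T_1|>z)\le G_{|\kappa|}(z).\tag{6}$$

In particular, every level $\alpha$ test has $z\ge z_0$.

**Lemma A.3 (Pathwise bounds).** If the sign rule is used from time $t$ onward, every limit satisfies

$$|T_1|=\max\Big\{|T_t|+Y_1-Y_t,\ \max_{t\le r\le1}(Y_1-Y_r)\Big\}.\tag{7}$$

For the reversed rule, (7) holds with $-Y$ in place of $Y$. For Algorithm 1, with $m_i=a_i+\varepsilon Z_{t_{i-1}}$, every limit satisfies

$$|T_1|\le\max\{U,\ Y_1+\max_im_i\},\tag{8}$$

$$|T_1|\ge\min\big\{-Y_1,\ Y_1+\min_i[m_i-2(Y_1-Y_{t_i})]\big\}.\tag{9}$$

The right side of (8) is stochastically nondecreasing in $h$.

*Proof.* Let $\delta_B=\max_b|y_b|$, which tends to 0 in probability. A step of the sign rule gives $|\widehat T_b|=\big||\widehat T_{b-1}|+y_b\big|$. Compare this with the recursion $q_b=(q_{b-1}+y_b)_+$, started from the same value.

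We claim that $0\le|\widehat T_b|-q_b\le\delta_B$. If $|\widehat T_{b-1}|+y_b\ge0$, both recursions apply the same monotone 1-Lipschitz map. Otherwise $q_b=0$ and $|\widehat T_b|\le|y_b|$. This proves the claim by induction, and solving the recursion for $q_b$ gives (7). The reversed rule replaces $y_b$ by $-y_b$.

For Algorithm 1, put $D_b=|\widehat T_b|-\widehat Y_b$. Just after the last reversed step, $D_b\le\max_im_i+2\delta_B$. Apply the preceding comparison from that step, or from time 0 if there is no such step. This gives (8).

A step of the sign rule cannot decrease $D$, while a reversed step gives $D_b\ge D_{b-1}-2y_b$. Thus, once $D\ge m_i$, this remains true until stage $i$ ends. At the end of that stage, either $D\ge m_i$, or all its steps were reversed and $D+2\widehat Y$ has not decreased during it. Induction over the stages, starting from $D_0=0$, gives (9).

Increasing $h$ adds nonnegative drifts to $Y$ and $Z$. This cannot decrease $U$, $Y_1$ or any $m_i$. ∎

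**Lemma A.4 (A lower bound for all strategies).** If $3\le z'\le d-v_0-1$ and $q=h-d+z'-3$, then

$$\Delta(h,d)\ge(1-e^{-h})\min\Big\{\tfrac12\lambda_{v_0}e^{-2dz'}\Phi(u-1-2z'),\ \tfrac14e^{-q^2/2-3|q|}\Big\}.\tag{10}$$

*Proof.* By (2), it suffices to bound $\mathcal L(v_0)$ for a limit of a level $\alpha$ test.

Suppose first that $z\le z'$. The function $(\lambda_{v_0}-L_h)_+\,\mathrm dP_0/\mathrm dQ$ is nonincreasing in $Y_1$. Lemma A.2 therefore gives

$$\mathcal L(v_0)\ge E_0[(\lambda_{v_0}-L_h)_+\psi]\ge E_0[(\lambda_{v_0}-L_h)_+;\ U>z'].$$

On $\{N\le u-1,\ Z_1\le0\}$ we have $\lambda_{v_0}-L_h\ge(1-e^{-h})\lambda_{v_0}$. Now (3) gives the first term of (10).

Suppose next that $z>z'$. Then

$$\mathcal L(v_0)\ge(1-e^{-h})P_h(|T_1|\le z',\ S\ge v_0+1).$$

Let $P'$ be the tilt under which $Y$ has drift $\kappa'=3-z'$ and $Z$ has drift $\varepsilon h$. By (6), $P'(|T_1|>z')\le G_{z'-3}(z')\le2\Phi(-3)$. Hence the event

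$$F=\{|T_1|\le z',\ |Y_1-\kappa'|\le3,\ Z_1\ge0\}$$

has $P'(F)\ge\frac12-4\Phi(-3)\ge\frac14$. On $F$ we have $S\ge d-z'\ge v_0+1$ and

$$\mathrm dP_h/\mathrm dP'=e^{q(Y_1-\kappa')-q^2/2}\ge e^{-q^2/2-3|q|}.$$

This gives the second term. ∎

### Proof of Theorem 3.1

(1) By (7), the sign rule has $|T_1|=U$. Its level and power follow from (3). The event $\{U>z_0\}$ has null probability $\alpha$, and by (3) it differs from $\{N>u\}$ with positive probability. The uniqueness part of the Neyman–Pearson lemma, applied to $Y$ alone, gives the strict inequality. The limit as $d\to\infty$ follows from (5).

(2) The upper bound follows from (6) and $z\ge z_0$. The sign rule attains it when $h\ge d$.

For $h<d$, fix $t\in(0,1)$ and put $p=\Phi(-\varepsilon h\sqrt t/2)$. Use the sign rule up to time $t$. Continue with the reversed rule if $\widehat Z_{\lfloor Bt\rfloor}>\varepsilon ht/2$, and with the sign rule otherwise. For large $\varepsilon$, choose $z$ with $G_{-d}(z)=\alpha-p$.

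At every null parameter, the limiting probability of reversing is at most $p$, so the test has level $\alpha$. By (7), its power is at least

$$P_h\Big(\max_{t\le r\le1}(Y_r-Y_1)>z\Big)-p .$$

Letting $\varepsilon\to\infty$ and then $t\downarrow0$ gives $G_{d-h}(z_0)$.

(3) The function $G_{d-h}(z_0)-\Phi(h-u)$ is strictly decreasing on $[0,d]$. It is positive at 0, and negative at $d$ by part 1. This gives the unique root. The equivalence follows from parts 1 and 2, since standardized mixtures of two narrow normal densities have arbitrarily large $J$.

By (4) and (5), for large $d$,

$$cd^{-2}\Phi(-k)\le1-G_k(z_0)\le\Phi(z_0-k).\tag{11}$$

Take $h=(d+u)/2+a$ and $k=d-h$, with $a\ne0$ fixed. By (11), $1-G_k(z_0)$ is eventually larger than $\Phi(u-h)$ if $a>0$, and smaller if $a<0$. This proves the expansion of $h^*(d)$. ∎

### Proof of Theorem 3.2

Here $S=N$ and $v_0=u$. Define

$$I_1(\nu)=\tfrac12\eta^2+2\nu(1+\nu),\qquad I_2(\nu)=\tfrac12(1-\eta-\nu)^2 .$$

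The equation $I_1=I_2$ is $3\nu^2+(6-2\eta)\nu=1-2\eta$. For $\eta\le1/2$, its nonnegative root is

$$\nu_\eta=\tfrac13\big(\sqrt{12-12\eta+\eta^2}-3+\eta\big),$$

and $I_1(\nu_\eta)=I_2(\nu_\eta)=\Gamma(\eta)$. The root is positive when $\eta<1/2$.

*Step 1: upper bound on $\Delta$.* For a critical value $z$, put $p=e^{-2dz}\Phi(u+1-2z)$ and define $v$ by $\Phi(-v)=\alpha-p$. When $p$ is small, $0\le v-u\le Cp\le1$. Run Algorithm 1 with $K=1$ and $a_1=d+z-v$.

By (8), rejection implies that $N>v$ or $U>z$. By (3), this event has $P_0$-probability at most $\alpha$. It is monotone in the parameter, so the test has level $\alpha$. By (9), the test rejects whenever $N>v$ and $-Y_1>z$. Hence

$$E_h\psi\ge\Phi(h-v)-\Phi(z-d+h).\tag{12}$$

For $\eta<1$, take $z=\nu d$ with $0<\nu<1-\eta$. Then

$$\Delta\le Cp\max_{u\le x\le u+1}\phi(x-h)+\Phi(z-d+h)=\exp\{-d^2\min(I_1(\nu),I_2(\nu))+o(d^2)\}.$$

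Take $\nu=\nu_\eta$ if $\eta<1/2$, and let $\nu\downarrow0$ if $1/2\le\eta<1$. For $\eta>1$, the sign rule and (11) give $\Delta\le\Phi(z_0-h+d)$. For $\eta=1$, the bound $\Delta\le1$ suffices.

*Step 2: lower bound on $\Delta$.* For $\eta\le1/2$, use (10) with $z'=\nu d$ and $0<\nu<1$. It gives

$$\Delta\ge\exp\{-d^2\max(I_1(\nu),I_2(\nu))+o(d^2)\}.$$

Now let $\nu\downarrow\nu_\eta$. For $\eta>1/2$, Theorem 3.1(2) and (11) give

$$\Delta\ge cd^{-2}\Phi(-|h-d|)-\Phi(u-h).$$

The first term dominates because $(1-\eta)^2<\eta^2$. ∎

### Proof of Theorem 3.3

Put $\ell=\log(2+1/\varepsilon)$. Constants depend only on $\alpha,h,J_1$, and every $o(1)$ is uniform in the allowed $J$ as $d\to\infty$. Note that $\varepsilon^2\ell\le C$ and $\log2\le\ell\le\log3+c_0d^2/2$.

*Step 1: reduction of the lower bound to the end of the stream.* Consider a limit of a level $\alpha$ test. We may assume $z<\infty$, since otherwise its power is zero. Let $a\in(0,1/2]$ be a constant to be chosen. The constants in Steps 1 and 2 do not depend on $a$. Put

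$$k=a\sqrt\ell,\qquad \tau=k^2/d^2,\qquad \vartheta=e^{-\ell}=\frac{\varepsilon}{1+2\varepsilon},\qquad H=\ell/k\ge1 .$$

For $c_0\le1$ and large $d$, we have $\tau\le1/2$. Let

$$x=\frac{Y_{1-\tau}+d(1-\tau)+\varepsilon Z_{1-\tau}-v_0}{\sqrt\tau},\qquad \xi=\frac{S-v_0}{\sqrt\tau}.$$

Then $P_0(|x|\le1)\ge c\sqrt\tau$ and $|L_h-\lambda_{v_0}|\ge c\sqrt\tau\min(|\xi|,1)$. By (2), the lower bound $\Delta\ge c\varepsilon^2\tau$ will follow from

$$E_0\big[\min(|\xi|,1)\mathbf 1\{\psi\ne\psi_*\}\mid\mathcal F_{1-\tau}\big]\ge c\varepsilon^2\qquad\text{on }\{|x|\le1\}.\tag{13}$$

*Step 2: proof of (13).* Take a regular conditional law given $\mathcal F_{1-\tau}$, with $|x|\le1$. Rescale the remaining time by $\tau$ and space by $\sqrt\tau$, and let $Y',Z'$ be the rescaled increments. Then

$$\xi=x+k+Y'_1+\varepsilon Z'_1.$$

The conditional density of $P_0$ with respect to $Q$ is

$$e^{-kY_1'-k^2/2}=\omega\, e^{-k\xi+k\varepsilon Z'_1},\qquad \omega=e^{kx+k^2/2}.$$

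Since $k\varepsilon\le C$, this density is at least $c\,\omega e^{-k\xi}$ on $\{|Z_1'|\le1\}$.

Let $\chi(\xi)=\max(-\vartheta,\min(\xi,\vartheta))$. We claim that

$$\min(|\xi|,1)e^{-k\xi}\ge e^{-1}\big(|\chi(\xi)|-\vartheta\mathbf 1\{\xi>H\}\big).$$

For $\xi\le\vartheta$, this follows from $k\vartheta\le1$. On $[\vartheta,H]$, the left side is log-concave and is at least $\vartheta/e$ at both ends. For $\xi>H$, the right side is zero.

Put $g=\chi(\xi)\mathbf 1\{|Z'_1|\le1\}$. Since $\psi_*=\mathbf 1\{\xi>0\}$, the left side of (13) is at least

$$c\,\omega\big\{E_Q[g(\psi_*-\psi)]-\vartheta\,\Phi(1+k+\varepsilon-H)\big\}.\tag{14}$$

The function $g$ is nondecreasing in $Y_1'$. By Lemma A.2,

$$E_Q[g(\psi_*-\psi)]\ge E_Q[g(\psi_*-\psi^\circ)]=E_Q[|g|;\ \psi^\circ\ne\psi_*],$$

where $\psi^\circ$ is the indicator on the right side of that lemma. It depends on $Y'$ alone, so it is independent of $Z'$.

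Fix a path of $Y'$ with $|x+k+Y_1'|\le\varepsilon/4$. Whichever value $\psi^\circ$ takes, one of the two events $\pm Z_1'\in[1/2,1]$ forces $\psi^\circ\ne\psi_*$ and $|g|\ge\vartheta/4$. Using $k\varepsilon\le C$ again,

$$\omega E_Q[g(\psi_*-\psi)]\ge c\,\omega\vartheta\varepsilon\,\phi(x+k)=c\,\vartheta\varepsilon\,\phi(x)\ge c\,\vartheta\varepsilon .$$

For the second term of (14), note that $\omega\le e^{1/2+k^2}\le2/\vartheta$. For small $a$ we have $1+k+\varepsilon\le H/2$. As $\vartheta\le\min(\varepsilon,1/2)$, it follows that

$$\omega\,\Phi(1+k+\varepsilon-H)\le2\vartheta^{1/(8a^2)-1}\le\varepsilon\,2^{3-1/(8a^2)}.$$

Fix $a$ so small that the second term of (14) is at most half the first. Since $\vartheta\ge c\varepsilon$, this proves (13) and the lower bound.

*Step 3: the strategy and its tracking error.* For a large constant $A$, put $K=\lfloor d^2/(A\ell)\rfloor$, and now let $\tau=1/K$. For small $c_0$ and large $d$, we have $K\ge2$ and $A\ell\le d^2\tau\le2A\ell$. Run Algorithm 1 with

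$$t_i=i\tau,\qquad a_i=\tfrac32d-v_0-\varepsilon(K-i+1)\sqrt\tau .$$

Let $z_B$ be the $(1-\alpha)$-quantile of $|\widehat T_B|$ at $h=0$. Since $T_1$ has no atoms, every limit has $E_0\psi=\alpha$.

Write $|T_1|=d/2+S-v_0+R$. For $1\le j\le K$, put

$$R_j^+=\varepsilon(Z_{1-j\tau}-Z_1)-\varepsilon j\sqrt\tau,\qquad R_j^-=2(Y_1-Y_{1-(j-1)\tau})-R_j^+ ,$$

and let $\bar R=\max_{j,\pm}(R_j^\pm)_+$. On the event

$$\Omega=\{|S-v_0|\le d/8,\ U\le d/4,\ -Y_1\ge3d/4\}$$

we have $U<d/2+S-v_0<-Y_1$. Thus (8) and (9), with $j=K-i+1$, give $|R|\le\bar R$ on $\Omega$.

The following estimates hold under both $P_0$ and $P_h$. First, $P(\Omega^c)\le Ce^{-cd^2}$. Next, a normal variable $V$ with mean at most $-\mu\le0$ and variance at most $s^2$ satisfies

$$EV_+^2\le s^2e^{-\mu^2/(2s^2)}.$$

The variable $R_j^+$ has mean at most $-\varepsilon j\sqrt\tau$ and variance $\varepsilon^2j\tau$. Hence $E(R_j^+)_+^2\le\varepsilon^2j\tau e^{-j/2}$. Also $E(R_1^-)^2\le C\varepsilon^2\tau$.

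For $j\ge2$, the variance of $R_j^-$ is at most $(3+J_1)j\tau$. When $A$ and $d$ are large, its mean is at most

$$-j\tau\,(d-Jh-\varepsilon/\sqrt\tau)\le-dj\tau/2 .$$

If also $A\ge8(3+J_1)$, then $E(R_j^-)_+^2\le Cj\tau e^{-j\ell}$. Since $e^{-\ell}\le\min(\varepsilon,1/2)$, summation gives

$$E\bar R^2\le\sum_{j,\pm}E(R_j^\pm)_+^2\le C\varepsilon^2\tau\le C/d^2 .\tag{15}$$

The same mean and variance bounds, together with $K\le d^2$, give

$$P(R_j^->0\text{ for some }j>K/2)\le Ce^{-cd^2}.\tag{16}$$

*Step 4: level.* Put $v=z-d/2+v_0$, so that $\psi=\mathbf 1\{S+R>v\}$. By (15), $R\to0$ in $P_0$-probability. Since $E_0\psi=\alpha$, we get $v=v_0+o(1)$ and $P_0(\psi\ne\psi_*)=o(1)$. For $-1\le h'\le0$ and large $d$, the Cauchy–Schwarz inequality gives

$$E_{h'}\psi-\alpha=\Phi(\sqrt Jh'-u)-\alpha+E_0[(L_{h'}-1)(\psi-\psi_*)]\le-c|h'|+o(1)|h'|\le0 .$$

For $h'\le-1$, let $\mathcal E$ be the event that the right side of (8) exceeds $z$. It is contained in $\{U>z\}\cup\{S+\bar R>v\}$. Hence $\mathcal E\setminus\{S>v_0\}$ has probability $o(1)$ under $P_0$, and also under $P_{-1}$ by Cauchy–Schwarz. The monotonicity in Lemma A.3 now gives

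$$E_{h'}\psi\le P_{-1}(\mathcal E)\le\Phi(-\sqrt J-u)+o(1)<\alpha .$$

*Step 5: power.* We have $|L_h-\lambda_v|\le h|S-v|(L_h+\lambda_v)$. By (2),

$$E_h(\psi_*-\psi)\le h\,(E_h+\lambda_vE_0)\big[|S-v|;\ |S-v|\le|R|\big].$$

By Cauchy–Schwarz, the event $\Omega^c$ and the event in (16) contribute at most $Ce^{-cd^2}$.

Outside these events, $|R|$ is bounded by the largest positive part among all $R_j^+$ and those $R_j^-$ with $j\le K/2$. Let $V$ be any one of these variables. Then $Y_{1/2}$ is independent of $(V,\,S-Y_{1/2})$, so the conditional density of $S$ given $V$ is at most 1. Consequently

$$E\big[|S-v|;\ |S-v|\le V_+\big]\le EV_+^2 .$$

Summing and using (15), we obtain $\Delta\le C\varepsilon^2\tau+Ce^{-cd^2}$. This last constant $c$ does not depend on $c_0$. Taking $c_0<c$ absorbs the second term into the first, and $\tau\le2A\ell/d^2$ completes the proof. ∎

### Proof of Theorem 3.4

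For fixed $h$ and $J\le J_1$,

$$c\varepsilon^2\le\Phi(\sqrt Jh-u)-\Phi(h-u)\le C\varepsilon^2.\tag{17}$$

Put $\nu_0=2/\sqrt3-1$, so that $2\nu_0(1+\nu_0)=(1-\nu_0)^2/2=\gamma$. Taking $z'=\nu_0d$ in (10) gives $\Delta\ge e^{-\gamma d^2-Cd}$. Together with (17), this proves the second implication.

For the first implication, suppose first that $\varepsilon\ge1/d$. Theorem 3.3 gives $\Delta\le C\varepsilon^2\log(2+d)/d^2$, and (17) finishes this case.

Now let $\varepsilon<1/d$. Put $z=\nu_0d$, $\widetilde S=N+\varepsilon Z_{1/4}$, and

$$p=P_0(|\varepsilon Z_{1/4}|>1)+P_0(U>z,\ N\le u+2).$$

By (3), $p\le e^{-\gamma d^2+Cd}$. Choose $v$ with $P_0(\widetilde S>v)=\alpha-p$. For large $d$ we have $v\le u+1$. Run Algorithm 1 with critical value $z$ and

$$K=2,\qquad t_1=\tfrac14,\qquad a_2=d+z-v,\qquad a_1=a_2-1.$$

By (8), rejection implies that $U>z$ or $N+\max(-1,\varepsilon Z_{1/4})>v$. This event has $P_0$-probability at most $P_0(\widetilde S>v)+p=\alpha$ and is monotone in the parameter. The test therefore has level $\alpha$.

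By (9), the test rejects on $\{\widetilde S>v\}$ unless one of the following events occurs:

$$-Y_1\le z,\qquad \varepsilon Z_{1/4}>1,\qquad Y_1-Y_{1/4}>-1 .$$

Their $P_h$-probabilities are at most $e^{-\gamma d^2+Cd}$, $e^{-2d^2+Cd}$ and $e^{-3d^2/8+Cd}$, respectively, and $\gamma<3/8$. Moreover,

$$P_h(\widetilde S>v)\ge\Phi\big(h\sqrt{1+\varepsilon^2/4}-u\big)-Cp .$$

It follows that

$$\beta(h,d)\ge\Phi(h-u)+c\varepsilon^2-e^{-\gamma d^2+Cd}.$$

This exceeds $\Phi(h-u)$ when $\varepsilon^2\ge e^{-(\gamma-\delta)d^2}$ and $d$ is large. ∎
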